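# Sharp Two-Point Minorisation Bounds for Petite Sets of Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a reversible Markov chain satisfies $P^\mu(x,\cdot)\ge\epsilon\,\nu(\cdot)$ on a set of stationary probability at least $p>0$, where the sampling law $\mu$ is supported in $\{0,\dots,D\}$. We show that for $k\ge 2D$, the kernel $\frac12(P^k+P^{k+1})$ is minorised on the same set with constant at least $\frac{1}{400}\,\epsilon\min(1,\epsilon pk/D)$. For $\epsilon\le 1/100$, $D\ge 8$ and $p<1$, we construct chains showing that this order cannot be improved, even with $D/4$ sampling times instead of two. When $\epsilon$, $p$, $1/D$, $D/k$ and $\epsilon pk/D$ all tend to zero, the best constant that can be guaranteed is asymptotic to $\epsilon^2pk/D$.

## 1. Introduction.

Let $P$ be a Markov kernel on a standard Borel space $\mathcal X$, with stationary distribution $\pi$. Running the chain for an independent number of steps with law $\mu$ gives the *time-sampled* kernel $P^\mu=\sum_n\mu\{n\}P^n$. Rosenthal (2003) bounded the convergence of nearly periodic MCMC algorithms by combining a drift condition for $P$ with a minorisation condition for $P^\mu$. We study the latter condition in the form

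$$P^\mu(x,\cdot)\ge\epsilon\,\nu(\cdot)\ \text{ for all }x\in C,\qquad \mu\{0,\dots,D\}=1,\qquad \pi(C)\ge p. \tag{1}$$

Here $\epsilon,p>0$, $D\ge1$ is an integer, and $\nu$ is a probability measure. In particular, $C$ is *petite*.

That paper raises two issues about such conditions. First, petite sets of irreducible aperiodic chains are small (Meyn and Tweedie, 1993, Theorem 5.5.7), but this fact supplies neither a number of steps nor a minorisation constant. Second, after an example in which $\mu$ is uniform on $\{1,\dots,D\}$, it asks whether a sampling law with more than two atoms is ever preferable for a completely known *reversible* chain.

We treat both as questions about minorisation constants. For a law $\sigma$ on the non-negative integers, let

$$e_C(\sigma)=\sup\{\xi(\mathcal X):\ \xi\text{ is a measure with }P^\sigma(x,\cdot)\ge\xi(\cdot)\text{ for all }x\in C\}.$$

On a finite space, $e_C(\sigma)=\sum_y\min_{x\in C}P^\sigma(x,y)$. What does (1) guarantee about $e_C(\sigma)$ when $\sigma$ has few atoms?

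Without reversibility it guarantees nothing. The rotation $x\mapsto x+1$ of $\mathbf Z/D\mathbf Z$ satisfies (1) with $C=\mathcal X$ and $\epsilon=1$, yet $e_C(\sigma)=0$ whenever $\sigma$ has fewer than $D$ atoms. The case $D=2$ shows that even reversible chains can need two atoms. Accordingly, let $\sigma_k$ be uniform on $\{k,k+1\}$. We prove that reversible chains satisfying (1) have

$$e_C(\sigma_k)\ \ge\ \frac{\epsilon}{400}\,\min\Big(1,\frac{\epsilon pk}{D}\Big),\qquad k\ge2D. \tag{2}$$

For $\epsilon\le1/100$, $D\ge8$ and $p<1$, we construct reversible chains satisfying (1), with $\mu$ uniform on $\{1,\dots,D\}$, for which no law with mean at most $k$ and at most $D/4$ atoms exceeds the right side of (2) by more than an absolute factor. So if sampling laws are judged by the minorisation they achieve in a given expected time, Rosenthal's question has a positive answer. Two points may need order $1/(\epsilon p)$ times as many iterations to achieve a constant of order $\epsilon$, and order $D/(\epsilon p)$ iterations always suffice.

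The closest earlier result we know is that, for a finite reversible chain, an overlap of $\epsilon$ between $P^t(x,\cdot)$ and $P^t(y,\cdot)$ forces $P^{2t}(x,y)\ge\epsilon^2\pi(y)$ (Aldous and Fill, 2002, Lemma 4.7; cf. Aldous and Diaconis, 1987). Applying this to $P^\mu$, as in Peres and Sousi (2015, Lemma 5.1), minorises $P^{\mu*\mu}$, so it does not remove the randomness. Randomness has been removed in results on mixing over the whole of a finite space: see Aldous (1982) for continuous time, and Peres and Sousi (2015) and Hermon and Peres (2017) for two consecutive times. Anderson et al. (2019) deduce pairwise overlap on a subset from a drift condition and hitting-time bounds for a restricted chain. The bound (2) needs no drift or mixing assumption, allows any $\epsilon$, and gives one minorising measure for all of $C$.

## 2. Minorisation from shift-coupling.

From now on $P$ is reversible with respect to $\pi$. Densities are taken with respect to $\pi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Thus $P$ is self-adjoint, and a measure with density $f$ has density $Pf$ one step later. Note also that $e_C(\sigma_k)$ is non-decreasing in $k$, since a minorising measure $\xi$ can be replaced by $\xi P$.

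Our positive results rest on the following second moment computation.

**Lemma 1.** *Let $t\ge0$ be an integer. For $i,j\ge0$ let $w_{ij}$ be bounded non-negative functions, with $w_{ij}=0$ if $i+j>t+1$. Put*

$$a_i=\sum_jw_{ij},\qquad b_j=\sum_iw_{ij},\qquad H_n=\sum_{i+j\le n}\langle a_i,P^{n-i-j}b_j\rangle .$$

*Let $\ell$ be an integer with $\ell\ge(t+i-j)/2$ whenever $w_{ij}\ne0$. Then*

$$H_t+H_{t+1}\ \ge\ \frac12\,\Big\|\sum_iP^{\ell-i}a_i\Big\|^2 .$$

*If $w_{ij}=0$ whenever $t-i-j$ is odd, then $H_{t+1}$ may be omitted.*

**Proof.** Let $\{Z_n\}$ be the stationary chain. For each pair with $w_{ij}\neq0$, set

$$h_{ij}=\lceil(t-i-j)/2\rceil\ge0,\qquad F_{ij}=(P^{h_{ij}}w_{ij})(Z_{i+h_{ij}}),$$

and let $F=\sum F_{ij}$. If $i+h_{ij}\le i'+h_{i'j'}$, then self-adjointness gives

$$\mathbf E[F_{ij}F_{i'j'}]=\langle w_{ij},\,P^{\,i'+2h_{i'j'}-i}\,w_{i'j'}\rangle .$$

The exponent is non-negative. It equals $t-i-j'$ if $t-i'-j'$ is even, and $t+1-i-j'$ otherwise. So this expectation is the term indexed by $(i,j,i',j')$ when $H_t$, respectively $H_{t+1}$, is expanded in the $w$'s. All terms are non-negative, so $\mathbf E[F^2]\le2(H_t+H_{t+1})$. Under the parity assumption only $H_t$ is used.

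On the other hand $i+h_{ij}\le\ell$, so reversibility gives $\mathbf E[F_{ij}\mid Z_\ell]=(P^{\ell-i}w_{ij})(Z_\ell)$. By Jensen's inequality, $\mathbf E[F^2]\ge\|\sum_iP^{\ell-i}a_i\|^2$. ∎

In a *shift-coupling* (Aldous and Thorisson, 1993), two copies of a chain reach the same state at possibly different times. In general this controls only averages over time. For reversible chains, Lemma 1 turns it into a lower bound at a fixed time.

**Proposition 2.** *Let $P$ be reversible, let $x\in\mathcal X$, and let $\pi(B)>0$. Let $\{X_n\}$ and $\{Y_n\}$ be copies of the chain with $X_0=x$ and $Y_0\sim\pi(\cdot\mid B)$. Let $S$ and $S'$ be randomised stopping times for $X$ and $Y$ respectively, with $(X,S)$ and $(Y,S')$ coupled in any way. Suppose that $X_S=Y_{S'}$ on an event $E$ of probability $q$.*

*(i) If $t-S-S'$ is even and non-negative on $E$, then $P^t(x,B)\ge\frac12q^2\pi(B)$.*

*(ii) If $S+S'\le t+1$ on $E$, then $P^t(x,B)+P^{t+1}(x,B)\ge\frac12q^2\pi(B)$.*

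**Proof.** Let $w_{ij}$ be the density of $\mathbf P(E,\,S=i,\,S'=j,\,Y_j\in\cdot)$, which is at most $1/\pi(B)$. Then $\mathbf P(S=i,X_i\in dz)\ge a_i(z)\pi(dz)$ and $\mathbf P(S'=j,Y_j\in dz)\ge b_j(z)\pi(dz)$. The density of $Y_m$ is $P^m\mathbf 1_B/\pi(B)$, so the Markov property at $S'$ gives

$$P^m\mathbf 1_B\ \ge\ \pi(B)\sum_{j\le m}P^{m-j}b_j\qquad\pi\text{-a.e.}$$

The Markov property at $S$ then gives

$$P^n(x,B)\ \ge\ \sum_{i\le n}\langle a_i,P^{n-i}\mathbf 1_B\rangle\ \ge\ \pi(B)H_n .$$

Now apply Lemma 1 with $\ell$ large. The function $\sum_iP^{\ell-i}a_i$ has integral $q$, and hence norm at least $q$. ∎

Example 1 below shows that the constant $\frac12$ in (i) is best possible.

## 3. Application to petite sets.

A first bound follows at once.

**Theorem 3.** *Let $P$ be reversible and satisfy (1). Then for $k\ge2D-1$,*

$$P^{\sigma_k}(x,\cdot)\ \ge\ \tfrac14\,\epsilon^2\,\pi(\cdot\cap C),\qquad x\in C,$$

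*so that $e_C(\sigma_k)\ge\epsilon^2p/4$. If $C=\mathcal X$, then for every positive integer $n$ and every $k\ge2nD-1$,*

$$P^{\sigma_k}(x,\cdot)\ \ge\ \tfrac14\big(1-(1-\epsilon)^n\big)^2\,\pi(\cdot),\qquad x\in\mathcal X .$$

**Proof.** Take $x\in C$ and $B\subseteq C$ with $\pi(B)>0$. In Proposition 2, let $S$ and $S'$ have law $\mu$ and be independent of $X$ and $Y$ respectively. The laws of $X_S$ and $Y_{S'}$ both dominate $\epsilon\nu$, so they can be coupled to agree with probability at least $\epsilon$. Extend this coupling to $(X,S)$ and $(Y,S')$ using conditional distributions, and apply part (ii).

If $C=\mathcal X$, use $\mu^{*n}$ instead of $\mu$. By Doeblin's argument, the two laws can then be coupled to agree with probability at least $1-(1-\epsilon)^n$. ∎

For general $C$, a chain which fails to regenerate may stay outside $C$ for a very long time, so this simple iteration is unavailable. Nevertheless, the guaranteed constant grows linearly in $k$ until it reaches order $\epsilon$. The proof is in Section 5.

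**Theorem 4.** *Let $P$ be reversible and satisfy (1), and put $\kappa=\epsilon pk/D$.*

*(i) If $k\ge2D$, then $e_C(\sigma_k)\ge\frac1{400}\,\epsilon\min(1,\kappa)$.*

*(ii) For each $\delta>0$ there is $\eta>0$, depending only on $\delta$, such that $e_C(\sigma_k)\ge(1-\delta)\,\epsilon\kappa$ whenever $\epsilon$, $D/k$ and $\kappa$ are all at most $\eta$.*

The next result, proved in Example 2, shows how far these bounds can be improved.

**Theorem 5.** *Let $D\ge8$ and $k\ge1$ be integers, let $0<\epsilon\le1/100$ and $0<p<1$, and put $\kappa=\epsilon pk/D$. In each of the following cases there is a finite irreducible reversible chain which satisfies (1) and has the stated properties.*

*(i) The law $\mu$ is uniform on $\{1,\dots,D\}$, and every $\sigma$ with mean at most $k$ and at most $D/4$ atoms has*
$$e_C(\sigma)\le100\,\epsilon\min(1,\kappa).$$

*(ii) Fix $\delta>0$ and an integer $r\ge1$, and suppose that $\epsilon$, $p$ and $1/D$ are sufficiently small in terms of $\delta$ and $r$. Every $\sigma$ with mean at most $k$ and at most $r$ atoms has*
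$$e_C(\sigma)\le(1+\delta)\,\epsilon\kappa .$$

*(iii) The law $\mu$ is uniform on $\{1,\dots,D\}$, $C=\mathcal X$, and every $\sigma$ supported on at most $D/4$ points of $\{0,\dots,k\}$ has*
$$e_C(\sigma)\le(20\,\epsilon k/D)^2 .$$

Applied with $k+1$ in place of $k$, Theorem 5 covers $\sigma_k$. In its range of parameters, and for $k\ge2D$, the infimum of $e_C(\sigma_k)$ over reversible chains satisfying (1) therefore has order $\epsilon\min(1,\kappa)$. If we require $C=\mathcal X$, it has order $\min(1,\epsilon k/D)^2$. Moreover,

$$\inf e_C(\sigma_k)\ \sim\ \frac{\epsilon^2pk}{D}\qquad\text{as }\ \epsilon,\ p,\ \frac1D,\ \frac Dk,\ \frac{\epsilon pk}D\ \to\ 0 .$$

**Remark.** Suppose $PV\le\lambda V+b$ with $V:\mathcal X\to[0,\infty)$ and $0\le\lambda<1$, and let $C=\{V\le d\}$ with $d>2b/(1-\lambda)$. Since $\pi(V)\le b/(1-\lambda)$, we may take $p=1/2$. So for a reversible chain, the minorisation hypothesis in Theorem 4 of Rosenthal (2003), if it holds with constant $\epsilon$ for some $\mu$ on $\{0,\dots,D\}$, also holds with constant $\epsilon^2/8$ for the two-point law $\sigma_{2D-1}$.

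**Remark.** If $P(x,\{x\})\ge1/2$ for all $x$, then $P^{k+1}\ge\frac12P^k$, and hence $P^{k+1}\ge\frac23P^{\sigma_k}$. For such lazy reversible chains, (1) makes $C$ small in the ordinary sense. For instance, $P^{2D}$ is minorised on $C$ with constant $\epsilon^2p/6$.

**Remark.** Theorem 5 concerns minorisation by a single measure, which is what regeneration requires. It makes no claim about mixing times, or about the pairwise *pseudo-small* conditions of Roberts and Rosenthal (2001).

## 4. Examples.

It is convenient to describe chains with one-way transitions, and then perturb them to be reversible.

**Lemma 6.** *Let $P_0$ be a transition matrix on a finite set, with a closed subset $\mathcal B$ on which it is irreducible and reversible with stationary law $\pi_0$. Suppose $h$ is an integer-valued function, zero on $\mathcal B$ and positive elsewhere, which strictly decreases along every transition from a state outside $\mathcal B$. Then there are irreducible reversible matrices $P_\zeta$, with the same undirected edges as $P_0$, such that $P_\zeta\to P_0$ and their stationary laws tend to $\pi_0$ as $\zeta\downarrow0$.*

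**Proof.** Give an edge $\{x,y\}$ inside $\mathcal B$ the weight $\pi_0(x)P_0(x,y)$. Give an edge with $h(x)>h(y)$ the weight $\zeta^{h(x)}P_0(x,y)$. The total weight at $x$ is $\pi_0(x)+O(\zeta)$ for $x\in\mathcal B$, and $\zeta^{h(x)}(1+O(\zeta))$ otherwise. The random walk on this connected weighted graph has the required properties. ∎

Each entry of $P_\zeta^t-P_0^t$ is bounded in absolute value by $t\max_x\sum_y|P_\zeta(x,y)-P_0(x,y)|$. Hence $e_C(\sigma)$ converges as $\zeta\downarrow0$, uniformly over laws $\sigma$ with mean at most $k$.

**Example 1.** *Two paths to a common state.*

Let $\mathcal B=\{o\}$. Attach two disjoint one-way paths of $n$ states each, beginning at $x$ and $y$. From position $i\in\{0,\dots,n-1\}$ on either path, the chain jumps to $o$ with probability $1/(n-i)$, and otherwise advances. The hitting times $S$ and $S'$ of $o$ from $x$ and $y$ are then uniform on $\{1,\dots,n\}$.

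Put $t=n+1$. Under $P_\zeta$, the two hitting times can be coupled so that $S+S'=t$ with probability $q\to1$. Every route from $x$ to $y$ passes through $o$. So, writing $\pi_\zeta$ for the stationary law, reversibility gives

$$\frac{P_\zeta^t(x,y)}{\pi_\zeta(y)}=\sum_{i\le t}\mathbf P(S=i)\,\frac{P_\zeta^{t-i}(y,o)}{\pi_\zeta(o)}\ \longrightarrow\ \sum_{i=1}^n\frac1n\cdot\frac{n+1-i}{n}=\frac{n+1}{2n}.$$

Letting $n\to\infty$ shows that the constant in Proposition 2(i) cannot be increased.

**Example 2.** *A hypercube used as a clock.*

We now prove Theorem 5. On a cube of very high dimension, the distance travelled by a random walk records the elapsed time. By not entering the cube on a few spheres around $y$, a chain can therefore avoid $y$ at a few prescribed times, while losing little on average over time. We supply one starting state for each $y$ and each list of times. (Letting different starting states avoid different targets is a familiar way to separate small from pseudo-small sets; cf. Roberts and Rosenthal, 2001.)

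*The chain.* Let $Q=\{0,1\}^N$, with Hamming distance $d$ and uniform law $\nu$, and let $\mathcal B=Q\cup\{c\}$. From $c$, the chain jumps to a point drawn from $\nu$ with probability $\alpha$, and otherwise stays at $c$. From a point of $Q$, it jumps to $c$ with probability $\beta$, and otherwise flips a uniformly chosen coordinate. This chain $\{Z_n\}$ on $\mathcal B$ is reversible, with $\pi_0(c)=\beta/(\alpha+\beta)$ and $\pi_0$ constant on $Q$. We shall always have $\beta D<1$.

Fix integers $r\ge1$ and $L\ge\max(D,k)$, and probabilities $\theta_1,\dots,\theta_L$. Put $\theta_{L+1}=1$. For each $y\in Q$ and each $J\subseteq\{0,\dots,L\}$ with $|J|\le r$, attach a *corridor* of states $(y,J,i)$, $0\le i\le L$. We call $(y,J,0)$ its *entrance*. From $(y,J,i-1)$, with probability $\theta_i$ the chain is *released* to a uniform point of

$$G_i=\{z\in Q:\ i+d(y,z)\notin J\}.$$

Otherwise it moves to $(y,J,i)$. Call the resulting matrix $P_0$. Lemma 6 applies, with $h(y,J,i)=L+1-i$.

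Below, $o(1)$ refers to $N\to\infty$ with the other parameters fixed, and is uniform in the states and sampling laws involved. We use three facts about a set $G=G_i$.

(a) Its complement in $Q$ consists of at most $r$ spheres around $y$, each of radius at most $L$. In particular $\nu(G)=1-o(1)$.

(b) Started uniformly on $G$, the chain is at $z\in Q$ after $n$ steps with probability $\nu(z)\,\mathbf P_z(Z_n\in G)/\nu(G)$. This is because $P_0^n$ is symmetric on $Q\times Q$.

(c) The coordinate-flip walk, started within distance $L+D$ of $y$, moves away from $y$ at each of its first $L$ steps with probability $1-o(1)$.

*Sampling at many times.* For $z\in Q$ and $I\subseteq\{0,\dots,D\}$ with $|I|\ge r$, we claim that

$$\sum_{n\in I}\mathbf P_z(Z_n\in G)\ \ge\ (1-\beta D)(|I|-r)-o(1). \tag{3}$$

Indeed, with probability at least $1-\beta D$ the first $D$ steps are all flips. Condition on this event. If $d(y,z)>L+D$, the walk cannot reach the spheres in (a) within $D$ steps. Otherwise, by (c), it visits each of them at most once with probability $1-o(1)$. This proves (3).

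If $\mu$ is uniform on $\{D-m+1,\dots,D\}$, where $r\le m\le D$, then (b) and (3) show that every entrance $x$ satisfies

$$P_0^\mu(x,\cdot)\ \ge\ \big[\theta_1(1-\beta D)(1-r/m)-o(1)\big]\,\nu(\cdot). \tag{4}$$

Also, considering paths which leave $c$ once and do not return gives

$$P_0^t(c,\cdot)\ \ge\ \alpha t\,\big(1-(\alpha+\beta)D\big)\,\nu(\cdot),\qquad t\le D. \tag{5}$$

*Sampling at few times.* Suppose $C$ contains all the entrances, and $\sigma$ has at most $r$ atoms. Let $T$, $\tau$ and $\tau'$ be independent, where $T\sim\sigma$, $\tau$ is distributed as the release time from an entrance, and $\tau'$ is geometric on $\{1,2,\dots\}$ with parameter $\beta$. We claim that, for $P_0$,

$$e_C(\sigma)\ \le\ \mathbf P(\tau+\tau'\le T\le L)+\mathbf P(T>L)+o(1). \tag{6}$$

We bound $\sum_y\min_{x\in C}P_0^\sigma(x,y)$ by choosing an entrance for each target. A corridor state contributes zero, since it cannot be reached from a different corridor. For $y\in Q$, choose $x_y=(y,J,0)$, where $J$ is the set of atoms of $\sigma$ which are at most $L$. By (a) and (b),

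$$P_0^t(x_y,y)=(1+o(1))\,\nu(y)\sum_{i\le t}\mathbf P(\tau=i)\,\mathbf P_y(Z_{t-i}\in G_i).$$

For the target $c$, any entrance $x$ gives $P_0^t(x,c)=\sum_{i\le t}\mathbf P(\tau=i)\,\mathbf P_y(Z_{t-i}=c)$, which does not depend on $y\in Q$. Hence

$$P_0^t(x,c)+\sum_{y\in Q}P_0^t(x_y,y)\ \le\ \sum_{i\le t}\mathbf P(\tau=i)\,\max_{y\in Q}\mathbf P_y\big(Z_{t-i}\in G_i\cup\{c\}\big)+o(1).$$

The right side is always at most $1+o(1)$. Now let $t\in J$. If the walk from $y$ makes only flips for $t-i$ steps, then by (c) it ends at distance $t-i$ from $y$, and so outside $G_i\cup\{c\}$, with probability $1-o(1)$. The maximum above is therefore at most $\mathbf P(\tau'\le t-i)+o(1)$. Averaging over $t$ with law $\sigma$ proves (6).

In particular, if $\theta_2=\dots=\theta_L=0$ and $\sigma$ has mean at most $k$, then

$$e_C(\sigma)\ \le\ \theta_1\min(1,\beta k)+k/L+o(1). \tag{7}$$

It remains to choose the parameters. In each case we take $L$ large, then $N$ large, and finally $\zeta$ small in Lemma 6. The required inequalities will hold with room to spare for $P_0$, so they persist for $P_\zeta$.

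*Part (i), with $p<1/2$.* Let $C$ consist of $c$ and the entrances. Take $r=\lfloor D/4\rfloor$, $m=D$, and

$$\alpha=3\epsilon/D,\qquad\beta=2p\alpha,\qquad\theta_1=2\epsilon,\qquad\theta_2=\dots=\theta_L=0 .$$

Then $\pi_0(c)=2p/(1+2p)>p$. The constant in (4) is at least $1.4\,\epsilon-o(1)$. Averaging (5) over $\mu$ gives a constant of at least $\frac32\epsilon(1-6\epsilon)>\epsilon$. So (1) holds. The main term in (7) is at most $12\,\epsilon\min(1,\kappa)$.

*Part (i), with $p\ge1/2$.* Let $C$ consist of $\mathcal B$ and the entrances, so that $\pi_0(C)=1$. Keep $r$, $m$ and the $\theta_i$, but take $\alpha=1$ and $\beta=20\epsilon/D$. Then $1-\beta D\ge0.8$, and the constant in (4) is at least $1.2\,\epsilon-o(1)$. For $1\le t\le D$ and $z\in Q$, paths with exactly one visit to $c$ give

$$P_0^t(c,\cdot)\ge0.8\,\nu(\cdot),\qquad P_0^t(z,\cdot)\ge0.8\,\beta(t-1)\,\nu(\cdot). \tag{8}$$

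Both constants exceed $\epsilon$ after averaging over $\mu$, so (1) holds. The main term in (7) is at most $80\,\epsilon\min(1,\kappa)$.

*Part (ii).* Choose $\delta'\in(0,1)$ with $(1+\delta')^3<1+\delta$. Let $C$ consist of $c$ and the entrances. Take $m=\lceil\delta'D\rceil$, $\theta_2=\dots=\theta_L=0$, and

$$\alpha=(1+\delta')\epsilon/D,\qquad\beta=(1+\delta')p\alpha,\qquad\theta_1=(1+\delta')\epsilon .$$

The mean of $\mu$ is at least $(1-\delta'/2)D$, and $(1+\delta')(1-\delta'/2)>1$. So for sufficiently small $\epsilon$, $p$ and $1/D$, we have $\pi_0(c)>p$, and (4) and (5) give (1). The main term in (7) is at most $(1+\delta')^3\epsilon\kappa$.

*Part (iii).* Let $C$ be the whole space. Take $r=\lfloor D/4\rfloor$, $\alpha=1$, and $\beta=\theta_1=\dots=\theta_L=20\epsilon/D$. States in $\mathcal B$ are covered by (8). From any corridor state, release occurs within $\lceil D/2\rceil$ steps with probability at least $1-e^{-10\epsilon}\ge9\epsilon$. At least $D/2$ of the sampling times $1,\dots,D$ then remain. So (b) and (3) give a minorisation constant of at least $9\epsilon\cdot0.8\cdot\frac14-o(1)$, which exceeds $\epsilon$. Finally, for $\sigma$ supported in $\{0,\dots,k\}$, (6) gives

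$$e_C(\sigma)\le\mathbf P(\tau+\tau'\le k)+o(1)\le\tfrac12(\beta k)^2+o(1).$$

This completes the proof of Theorem 5. ∎

As a numerical illustration, take $\epsilon=10^{-4}$, $p=1/2$ and $k=D$ in part (i). The uniform law on $\{1,\dots,D\}$ then has a minorisation constant at least $200$ times that of every two-point law with mean at most $D$.

## 5. Proof of Theorem 4.

Write $R=P^D$ and $\overline P=\frac12(I+P)$. Let $s=(\epsilon p/\pi(C))\mathbf 1_C$, so that $0\le s\le\epsilon$ and $\langle s,1\rangle=\epsilon p$. Integrating (1) against $\pi$ gives $\pi\ge\epsilon p\,\nu$, so $\nu$ has a bounded density $v$.

Under (1), the measure $\nu$ arrives in pieces at the times $0,\dots,D$. The possible results of running all the pieces on to time $D$ form the class

$$\mathcal G=\Big\{\sum_{i=0}^DP^{D-i}b_i:\ b_i\ge0,\ \sum_{i=0}^Db_i=v\Big\}.$$

These are uniformly bounded probability densities, and they include $v$ and $Pv$. Define

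$$\gamma_j=\inf_{g,g'\in\mathcal G}\langle g,\overline PR^jg'\rangle,\qquad\psi_j=\sup_{g\in\mathcal G}\|R^jg\|^2,\qquad\Psi_n=\sum_{j=0}^{n-1}\psi_{\lfloor j/2\rfloor+2}.$$

Note that $\psi_j$ is non-increasing.

We shall bound $e_C(\sigma_k)$ below by a convolution of the $\gamma_j$ with the law of a first regeneration time in stationarity. That time is unusually late only if regenerations come in clusters. Clustering forces $\Psi_n$ to be large, and the next lemma shows that the $\gamma_j$ are then large enough to compensate.

We use the maximal inequality of Starr (1966): for reversible $P$ and $f\in L^2(\pi)$, $\|\sup_{n\ge0}|P^{2n}f|\,\|\le2\|f\|$. (Its use for mixing problems is due to Basu, Hermon and Peres, 2017.) Applying it to $f$ and $Pf$ shows that $f^*=\sup_n|P^nf|$ has $\|f^*\|^2\le8\|f\|^2$. For finitely many non-negative $c_n\in L^2(\pi)$ we have $\langle\sum_nP^nc_n,f\rangle\le\langle\sum_nc_n,f^*\rangle$, and so

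$$\Big\|\sum_nP^nc_n\Big\|^2\le8\,\Big\|\sum_nc_n\Big\|^2. \tag{9}$$

**Lemma 7.** *(i) For $j\ge0$, $\ \gamma_j\ge\max\big(\frac14,\ \frac1{32}\psi_{\lfloor j/2\rfloor+2}\big)$.*

*(ii) For integers $m\ge1$ and $j\ge3m$, $\ \gamma_j\ge1-4\psi_m/m$.*

**Proof.** Let $g=\sum_iP^{D-i}a_i$ and $g'=\sum_lP^{D-l}b_l$ belong to $\mathcal G$. Put $w_{il}=a_ib_l/v$, taken to be zero where $v=0$. Then $\sum_lw_{il}=a_i$ and $\sum_iw_{il}=b_l$.

For (i), let $m=\lfloor j/2\rfloor$. Lemma 1, with $t=(j+2)D$ and $\ell=(m+2)D$, gives

$$\langle g,\overline PR^jg'\rangle\ \ge\ \tfrac14\|R^{m+1}g\|^2\ \ge\ \tfrac14 .$$

Next,

$$R^{m+2}g'=\sum_{i,l}P^{D+i-l}\big(R^{m+1}P^{D-i}w_{il}\big),$$

and the non-negative functions in parentheses sum to $R^{m+1}g$. By (9), $\|R^{m+2}g'\|^2\le8\|R^{m+1}g\|^2$. This holds for every pair $g,g'$, so $\|R^{m+1}g\|^2\ge\psi_{m+2}/8$ for every $g\in\mathcal G$. Part (i) follows.

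For (ii), write

$$g-v=(P-I)\sum_{n=0}^{D-1}P^nc_n,\qquad c_n=\sum_{i<D-n}a_i .$$

Since $0\le c_n\le v$, we have $\|R^mc_n\|\le\sqrt{\psi_m}$. The spectral theorem gives $\|P^{mD}(I-P^2)\|\le2/(mD)$. Hence

$$\|\overline PR^{2m}(g-v)\|\le\sqrt{\psi_m}\,/\,m .$$

For $j\ge3m$, replacing either $g$ or $g'$ by $v$ therefore changes $\langle g,\overline PR^jg'\rangle$ by at most $\psi_m/m$. So any two values of this inner product on $\mathcal G\times\mathcal G$ differ by at most $4\psi_m/m$. One of the pairs $(v,v)$ and $(v,Pv)$ gives a value of the form $\langle v,\overline PP^{2n}v\rangle$. This value is at least $1$, because $\overline PP^{2n}$ is positive semidefinite and fixes the constants. ∎

We now split the kernel, in the manner of Nummelin (1978). Let $\rho(y,z)\in[0,1]$ be the Radon–Nikodym derivative of $\pi(dy)s(y)\nu(dz)$ with respect to $\pi(dy)P^\mu(y,dz)$. For bounded $f\ge0$, let $A_if$ be the density of the measure

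$$B\ \mapsto\ \mu\{i\}\int\pi(dy)f(y)\int_B\rho(y,z)\,P^i(y,dz).$$

Then $0\le A_if\le\mu\{i\}P^if$ and $\sum_iA_if=\langle s,f\rangle v$. Set

$$K=\sum_{i=0}^DP^{D-i}A_i,\qquad M=R-K .$$

Both operators preserve non-negativity. Moreover,

$$Kf=\langle s,f\rangle\,g\ \text{ for some }g\in\mathcal G\text{ depending on }f,\qquad R^l=M^l+\sum_{i+j=l-1}R^jKM^i, \tag{10}$$

where the second identity follows by telescoping. Finally, put

$$u_i=\langle s,M^i1\rangle,\qquad U_n=\sup_{g\in\mathcal G}\sum_{j=0}^{n-1}\langle s,R^jg\rangle .$$

Thus $u_i$ is the stationary probability that the first regeneration occurs in block $i$, where blocks have length $D$. The quantity $U_n$ bounds the expected number of further regenerations in the next $n$ blocks.

**Lemma 8.** *For $l\ge0$ and $n\ge1$,*

$$e_C(\sigma_{(l+2)D})\ \ge\ \epsilon\sum_{i+j=l}u_i\gamma_j, \tag{11}$$

$$\sum_{i<n}u_i\ \ge\ \frac{\epsilon pn}{1+U_n}, \tag{12}$$

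$$U_n\ \le\ 3\epsilon+\sqrt{2\epsilon p\,\Psi_n(1+U_n)} . \tag{13}$$

**Proof.** Fix $x\in C$. By (1), $\epsilon\nu$ is a sum over $0\le i\le D$ of measures dominated by $\mu\{i\}P^i(x,\cdot)$. Running the $i$th of these for $D-i$ steps shows that $P^D(x,dz)\ge\epsilon g_x(z)\pi(dz)$ for some $g_x\in\mathcal G$. Hence, by (10),

$$P^{\sigma_{(l+2)D}}(x,B)\ \ge\ \epsilon\,\langle g_x,\overline PR^{l+1}\mathbf 1_B\rangle\ \ge\ \epsilon\sum_{i+j=l}\gamma_j\,\langle s,M^i\mathbf 1_B\rangle .$$

The right side does not depend on $x$. It is additive in $B$ and bounded by a multiple of $\pi(B)$, so it is a measure. Its total mass gives (11).

Next, for bounded $f\ge0$, (10) gives

$$\sum_{l<n}\langle s,R^lf\rangle\ \le\ (1+U_n)\sum_{i<n}\langle s,M^if\rangle\ \le\ (1+U_n)\,\langle1,f\rangle .$$

The last step holds because $\langle s,M^if\rangle=\langle1,KM^if\rangle=\langle1,M^if\rangle-\langle1,M^{i+1}f\rangle$. Taking $f=1$ in the first inequality proves (12). Taking $f=s$ gives

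$$\sum_{l<n}\langle s,R^ls\rangle\le\epsilon p\,(1+U_n). \tag{14}$$

For (13), let $g\in\mathcal G$. Each term $\langle s,R^jg\rangle$ with $j\le2$ is at most $\epsilon$. For $3\le j<n$,

$$\langle s,R^jg\rangle\ \le\ \|R^{\lceil j/2\rceil-2}s\|\,\|R^{\lfloor j/2\rfloor+2}g\|\ \le\ \langle s,R^{2\lceil j/2\rceil-4}s\rangle^{1/2}\,\psi_{\lfloor j/2\rfloor+2}^{1/2}.$$

Each exponent $2\lceil j/2\rceil-4$ lies in $\{0,\dots,n-1\}$, and arises from at most two values of $j$. Summing over $j$, and using the Cauchy–Schwarz inequality and (14), proves (13). ∎

*Proof of Theorem 4(i).* If $Y=1+U_n$ is at least $4$, then (13) gives $(Y-4)^2\le2\epsilon p\Psi_nY$. So in all cases

$$1+U_n\le8+2\epsilon p\,\Psi_n . \tag{15}$$

Now take $n=\lfloor k/(2D)\rfloor\ge1$, and let $\Gamma=\sum_{j<n}\gamma_j$. Lemma 7(i) gives $\Gamma\ge n/4$ and $\Psi_n\le32\Gamma$. Average (11) over $0\le l\le2n-2$, and use the monotonicity of $e_C(\sigma_k)$ in $k$. Together with (12) and (15), this gives

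$$e_C(\sigma_k)\ \ge\ \frac{\epsilon}{2n}\,\Gamma\sum_{i<n}u_i\ \ge\ \frac\epsilon2\cdot\frac{\epsilon p\,\Gamma}{8+64\,\epsilon p\,\Gamma}. \tag{16}$$

The right side increases with $\Gamma$. Since $n\ge k/(4D)$, we have $\epsilon p\,\Gamma\ge\kappa/16$. Therefore

$$e_C(\sigma_k)\ \ge\ \frac{\epsilon\kappa}{256+128\kappa}\ \ge\ \frac{\epsilon}{384}\min(1,\kappa),$$

which proves (i).

*Proof of Theorem 4(ii).* It suffices to show that $e_C(\sigma_k)\ge(1-o(1))\,\epsilon\kappa$ along any sequence of chains and parameters with $\epsilon\to0$, $D/k\to0$ and $\kappa\to0$. With $n$ and $\Gamma$ as above, we have $n\to\infty$ and $\kappa\sim2\epsilon pn$. We consider separately the terms of the sequence with $\Gamma\ge32n$ and those with $\Gamma<32n$.

If $\Gamma\ge32n$, then (16) gives $e_C(\sigma_k)\ge(1-o(1))\,2\epsilon^2pn$, as required.

If $\Gamma<32n$, then $\Psi_{2n}\le2\Psi_n\le2048\,n$. Thus $\epsilon p\,\Psi_{2n}\to0$, and (15) and (13) give $U_{2n}\to0$. Let $m=\lceil n^{2/3}\rceil$. Since $\psi_j$ is non-increasing, $(m-1)\psi_m\le\Psi_n=O(n)$, so $\psi_m/m\to0$. By Lemma 7(ii), $\gamma_j\ge1-o(1)$ uniformly in $j\ge3m$. Now (11) with $l=2n-2$, followed by (12), gives

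$$e_C(\sigma_k)\ \ge\ (1-o(1))\,\epsilon\sum_{i<2n-1-3m}u_i\ \ge\ (1-o(1))\,\frac{\epsilon^2p\,(2n-1-3m)}{1+U_{2n}}\ =\ (1-o(1))\,\epsilon\kappa .$$

This completes the proof. ∎

## REFERENCES

D.J. Aldous (1982), Some inequalities for reversible Markov chains. J. London Math. Soc. (2) **25**, 564–576.

D.J. Aldous and P. Diaconis (1987), Strong uniform times and finite random walks. Adv. Appl. Math. **8**, 69–97.

D.J. Aldous and J.A. Fill (2002), Reversible Markov chains and random walks on graphs. Unfinished monograph.

D.J. Aldous and H. Thorisson (1993), Shift-coupling. Stoch. Proc. Appl. **44**, 1–14.

R.M. Anderson, H. Duanmu, A. Smith, and J. Yang (2019), Drift, minorization, and hitting times. arXiv:1910.05904.

R. Basu, J. Hermon, and Y. Peres (2017), Characterization of cutoff for reversible Markov chains. Ann. Prob. **45**, 1448–1487.

J. Hermon and Y. Peres (2017), The power of averaging at two consecutive time steps: proof of a mixing conjecture by Aldous and Fill. Ann. Inst. H. Poincaré Probab. Statist. **53**, 2030–2042.

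S.P. Meyn and R.L. Tweedie (1993), Markov chains and stochastic stability. Springer-Verlag, London.

E. Nummelin (1978), A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. verw. Gebiete **43**, 309–318.

Y. Peres and P. Sousi (2015), Mixing times are hitting times of large sets. J. Theoret. Probab. **28**, 488–519.

G.O. Roberts and J.S. Rosenthal (2001), Small and pseudo-small sets for Markov chains. Stochastic Models **17**, 121–145.

J.S. Rosenthal (2003), Geometric convergence rates for time-sampled Markov chains. J. Theoret. Probab. **16**, 671–688.

N. Starr (1966), Operator limit theorems. Trans. Amer. Math. Soc. **121**, 90–115.
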